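# A Short Proof that Dominance and Consistency in CP-Nets Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith, Lang, Truszczyński and Wilson proved that dominance and consistency testing are PSPACE-complete for propositional CP-nets and for generalized CP-nets in conjunctive form, and that dominance stays hard when the net is promised to be consistent. We derive all of these statements from one construction, which starts from a quantified Boolean formula and is verified by two short inductions. The nets we build have binary variables, complete preference tables and at most eight parents per variable. Those used for dominance also have acyclic dependency graphs, so their consistency is automatic. In particular, dominance is PSPACE-complete already for acyclic binary CP-nets with at most eight parents per variable.

## 1. Introduction

An agent choosing among objects with many attributes cannot be expected to rank all of them. A CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004) asks only for the better value of each variable, given the values of some other variables, called its *parents*. One outcome *dominates* another if it can be reached from it by improving one variable at a time. Two questions arise at once. *Dominance testing* asks whether one given outcome dominates another. *Consistency testing* asks whether the net is free of outcomes that dominate themselves.

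Goldsmith, Lang, Truszczyński, and Wilson (2008, Theorems 1–4) showed that both problems are PSPACE-complete. Their proof begins with the hardness of STRIPS planning (Bylander, 1994). It attaches a binary counter to remove cycles, splits each action into actions with a single effect, reads these as preference rules, and finally duplicates the variables to complete the preference tables. Consistency concerns all outcomes, including those that encode no meaningful planning state. Each stage therefore needs its own analysis of cycles.

Other proofs are known for dominance without a consistency promise. Cornelio, Loreggia, and Saraswat (2015) report a direct reduction from space-bounded Turing machines. Chatain, Haar, Kolčák, Paulevé, and Thakkar (2020) use Petri nets to prove hardness of reachability in asynchronous Boolean networks, a model in which a variable may also depend on itself. As stated, these two reductions cover neither dominance in consistent CP-nets nor consistency testing.

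We obtain a simpler proof by proving a stronger statement. In Section 3 we evaluate a quantified Boolean formula with complete preference tables whose dependency graph is *acyclic*. This removes the counter, the splitting of actions and the completion of tables, together with their cycle analyses. Two more variables give the result on dominance in Section 4. Changing the tables of those two variables gives the result on consistency in Section 5.

The stronger statement answers two questions from the last section of Goldsmith et al. (2008): both problems remain hard with a bounded number of parents, and for CP-nets in conjunctive form. It also determines the complexity of dominance in acyclic binary CP-nets, which was left open by Boutilier et al. (2004) and is still described as open by Lukasiewicz and Malizia (2019).[^1]

Two earlier works are close to ours in method. Gärtner and Thomas (2015) proved that recognizing acyclic unique sink orientations of a hypercube, given by circuits, is PSPACE-complete. We share their plan of encoding quantifiers inductively as reachability and then closing a path into a cycle. The closing step also occurs in Goldsmith et al. (2008). Jonsson, Jonsson, and Lööw (2013) proved that propositional planning is PSPACE-complete for acyclic causal graphs, and the idea of evaluating a quantified formula in an acyclic network of binary variables appears there. Planning operators, however, can forbid a variable to move in either direction, which a complete preference table cannot do. We also borrow two familiar devices from circuit design: doubling a frequency by comparing a signal with a delayed copy, and a request–acknowledge handshake.

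The proof uses only two outside results. The first is NPSPACE = PSPACE (Savitch, 1970). The second is that deciding the truth of a closed prenex quantified Boolean formula is PSPACE-complete, even when its matrix is a conjunction of clauses with at most three literals each (Stockmeyer & Meyer, 1973; Stockmeyer, 1976).

[^1]: Table 1 of Cornelio et al. (2015) lists the acyclic case as PSPACE-complete and cites Goldsmith et al. (2008) for it. The CP-nets constructed in that paper have cyclic dependency graphs, and we know of no earlier proof for the acyclic case.

## 2. Propositional CP-Nets and Their Generalization

We use the terminology of Goldsmith et al. (2008). All variables are binary, with values 0 (false) and 1 (true). An *outcome* assigns a value to every variable.

**Definition 1 (GCP-nets and CP-nets)** *A* generalized CP-net (GCP-net) *is a set of rules $p : l > \neg l$, where $l$ is a literal of a variable $v$ and $p$ is a propositional formula in which $v$ does not occur. The variables occurring in $p$ are* parents *of $v$. The net is in* conjunctive form *if every such $p$ is a conjunction of literals. It is a* CP-net *if, for each variable $v$ and each outcome, exactly one literal $l$ of $v$ has a rule $p : l > \neg l$ with $p$ true. It is* acyclic *if its* dependency graph, *which has an arc to each variable from each of its parents, has no directed cycle.*

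**Definition 2 (Dominance and consistency)** *In an outcome satisfying $p \wedge \neg l$, the rule $p : l > \neg l$ permits an* improving flip, *which makes $l$ true and changes no other variable. An* improving sequence *consists of one or more successive improving flips. If one leads from $\alpha$ to $\beta$, then $\beta$* dominates *$\alpha$, written $\alpha \prec \beta$. An improving sequence that ends where it began is an* improving cycle, *and a net without one is* consistent.

From now on, "flip" means "improving flip".

**Proposition 1** *Dominance testing and consistency testing for GCP-nets are in* PSPACE.

*Proof:* To verify $\alpha \prec \beta$, guess flips one at a time, storing only the current outcome. To verify inconsistency, guess $\alpha$ and verify $\alpha \prec \alpha$. The claim follows because NPSPACE = PSPACE and PSPACE is closed under complement. □

We specify a CP-net by giving each variable $v$ a *condition* $c(v)$, a formula in the other variables. The preferred value of $v$ is the truth value of $c(v)$. Thus:

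> $v$ can be *raised* from 0 to 1 exactly when $c(v)$ is true, and *lowered* from 1 to 0 exactly when $c(v)$ is false.

We write such a net with *explicit tables*, that is, with one rule for $v$ for each assignment to the variables of $c(v)$. The result is a CP-net in conjunctive form. If the number of parents is bounded, so is the number of rules in each table.

The next observation is the usual reason why acyclic CP-nets are consistent, a fact due to Boutilier et al. (2004).

**Proposition 2** *In a CP-net, every variable flipped in an improving cycle has a parent flipped in that cycle. Hence acyclic CP-nets are consistent.*

*Proof:* Such a variable is both raised and lowered, so its preferred value changes, and so some parent changes. In an acyclic net this is impossible for the first flipped variable in a topological order. □

## 3. Quantified Boolean Formulas

Fix a closed formula

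$$\Phi = Q_1x_1 \cdots Q_mx_m\,(K_{m+1} \wedge \cdots \wedge K_n),$$

where $n > m$ and each $K_j$ is a clause with at most three literals. To treat quantifiers and clauses alike, put $K_k = \top$ for $k \le m$. For $m < k \le n$, let $x_k$ be a new variable and let $Q_k = \exists$. Define

$$\Phi_{n+1} = \top, \qquad \Phi_k = Q_kx_k\,(K_k \wedge \Phi_{k+1}) \quad (1 \le k \le n).$$

Then $\Phi_1$ is equivalent to $\Phi$, and the free variables of $\Phi_k$ are among $x_1, \ldots, x_{k-1}$.

### 3.1 Mapping Formulas to CP-Nets

Our nets have two special variables $r$ (reset) and $g$ (goal), and $n$ *levels*. Level $k$ consists of $x_k$, a delayed copy $y_k$, and four *flags* $s_k^0, s_k^1, t_k^0, t_k^1$. We use the following abbreviations:

- $E_k^i$ says that $x_k = y_k = i$, where $i \in \{0,1\}$;
- $Z_k$ says that all six variables of level $k$ are false;
- $T_k$ is $t_k^0 \wedge t_k^1$ if $Q_k = \forall$, and $t_k^0 \vee t_k^1$ if $Q_k = \exists$;
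- $Z_{n+1} = T_{n+1} = \top$.

The conditions are $c(x_1) = \neg r$ and

$$
\begin{aligned}
c(x_k) &= (x_{k-1} \leftrightarrow y_{k-1}) \qquad (k > 1),\\
c(y_k) &= x_k,\\
c(s_k^i) &= E_k^i \wedge Z_{k+1},\\
c(t_k^i) &= E_k^i \wedge s_k^i \wedge K_k \wedge T_{k+1}.
\end{aligned}
$$

The conditions of $r$ and $g$ are chosen in Sections 4 and 5. Nothing in this section depends on them.

Each variable in a level has at most eight parents, and they all precede it in the list

$$r,\;\; x_1, y_1, \ldots, x_n, y_n,\;\; s_n^0, s_n^1, t_n^0, t_n^1,\; \ldots,\; s_1^0, s_1^1, t_1^0, t_1^1,\;\; g. \tag{1}$$

Informally, the pair $(x_k, y_k)$ passes through the values $00$, $10$, $11$. At $00$ the later levels evaluate $\Phi_{k+1}$ with $x_k = 0$. At $10$ they are reset, and at $11$ they evaluate it with $x_k = 1$. The flag $s_k^i$ records that evaluation $i$ started afresh, and $t_k^i$ records that it then succeeded.

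### 3.2 Correctness of the Mapping

Let $V_k$ be the set of variables in levels $k, \ldots, n$, with $V_{n+1} = \emptyset$. In a given outcome, call $V_k$ *clear* if all its variables are false, and *finished* if $x_j = y_j = 1$ for $k \le j \le n$. Flips within $V_k$ change neither the value of $c(x_k)$ nor that of $\Phi_k$.

**Lemma 1** *Let $1 \le k \le n$.*

(i) *If $V_k$ is finished and $c(x_k)$ is false, then flips within $V_k$ can make $V_k$ clear.*

(ii) *If $V_k$ is clear and $c(x_k)$ is true, then flips within $V_k$ can reach an outcome in which $V_k$ is finished and, if $\Phi_k$ is true, $T_k$ holds.*

*Proof:* (i) Lower $x_k, \ldots, x_n$ in this order. This is possible because lowering $x_j$ makes $x_j \ne y_j$, which falsifies the next condition. Now $E_j^0$ and $E_j^1$ are false for all $j \ge k$, so every true flag in $V_k$ can be lowered. Finally, lower $y_k, \ldots, y_n$.

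(ii) We use downward induction on $k$. For $k = n$ the operations on $V_{k+1}$ below are void. Proceed as follows.

1. Raise $s_k^0$, which is possible since $E_k^0$ and $Z_{k+1}$ hold.
2. Since $x_k = y_k$, the induction hypothesis lets us finish $V_{k+1}$. If $K_k \wedge \Phi_{k+1}$ is true, then $T_{k+1}$ now holds, and we raise $t_k^0$.
3. Raise $x_k$. Since $x_k \ne y_k$, part (i) lets us clear $V_{k+1}$. Then raise $y_k$.
4. Repeat steps 1 and 2 with superscript 1 in place of 0.

At the end $V_k$ is finished, and $t_k^i$ is true for each $i$ such that $K_k \wedge \Phi_{k+1}$ is true with $x_k = i$. So $T_k$ holds if $\Phi_k$ is true. □

An improving sequence need not follow this schedule. The next lemma shows that it gains nothing by departing from it.

**Definition 3** *A* $k$-run *is an improving sequence that starts in an outcome satisfying $Z_k$, ends in an outcome satisfying $T_k$, flips none of $x_1, \ldots, x_{k-1}$, and never lowers $x_k$. For $k = n+1$ the last requirement is void.*

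**Lemma 2** *Let $1 \le k \le n+1$. In any $k$-run, the values of $x_1, \ldots, x_{k-1}$ make $\Phi_k$ true.*

*Proof:* We use downward induction on $k$. The case $k = n+1$ holds since $\Phi_{n+1} = \top$.

Consider a $k$-run with $k \le n$. The pair $(x_k, y_k)$ starts at $00$, the variable $x_k$ is never lowered, and $y_k$ can only move to the value of $x_k$. So the pair follows an initial part of $00, 10, 11$. In particular, it never returns to a value it has left.

Suppose that $t_k^i$ is true at the end of the run. The flags of level $k$ start false, so $t_k^i$ is raised from some outcome $\delta$ of the run. As $s_k^i$ is true in $\delta$, it is raised from some earlier outcome $\gamma$ of the run. The conditions of these two flags give

$$\gamma \models E_k^i \wedge Z_{k+1}, \qquad \delta \models E_k^i \wedge K_k \wedge T_{k+1}.$$

Hence $x_k = y_k = i$ all the way from $\gamma$ to $\delta$. On this segment $x_k$ is not flipped. If $k < n$, then $c(x_{k+1})$ stays true on it, so $x_{k+1}$ is not lowered. The segment is therefore a $(k+1)$-run. By the induction hypothesis and $\delta \models K_k$, the formula $K_k \wedge \Phi_{k+1}$ is true with $x_k = i$.

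Since the $k$-run ends with $T_k$ true, this argument applies to both values of $i$ if $Q_k = \forall$, and to at least one if $Q_k = \exists$. Thus $\Phi_k$ is true. □

## 4. Dominance

We let $g$ record a successful evaluation, and then use $r$ to erase the levels.

**Theorem 1** *Dominance testing is* PSPACE-*complete, even for acyclic CP-nets with binary variables, explicit tables and at most eight parents per variable.*

*Proof:* Membership is Proposition 1. For hardness, complete the net of Section 3.1 by

$$c(r) = \top, \qquad c(g) = \neg r \wedge T_1.$$

The list (1) is a topological order, so the net is acyclic. It has $6n+2$ variables with at most eight parents each, and its tables can be written in polynomial time. Let $\alpha$ be the all-false outcome, and let $\beta$ be the outcome in which only $r$ and $g$ are true. We claim that $\alpha \prec \beta$ if and only if $\Phi$ is true.

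If $\Phi$ is true, start at $\alpha$ and use Lemma 1(ii) to finish $V_1$ with $T_1$ true. Raise $g$, raise $r$, and clear $V_1$ by Lemma 1(i). This reaches $\beta$.

Conversely, an improving sequence from $\alpha$ to $\beta$ raises $g$ from some outcome $\delta \models \neg r \wedge T_1$. Since $r$ can never be lowered, it is false all the way from $\alpha$ to $\delta$. So $x_1$ is not lowered on this segment, which is therefore a 1-run. By Lemma 2, $\Phi$ is true. □

## 5. Consistency

We now let a success request a reset, and let the request be withdrawn only when level 1 has been erased.

**Theorem 2** *Consistency testing is* PSPACE-*complete, even for CP-nets with binary variables, explicit tables and at most eight parents per variable.*

*Proof:* Membership is Proposition 1. For hardness, complete the net of Section 3.1 by

$$c(r) = g, \qquad c(g) = (\neg r \wedge T_1) \vee (r \wedge \neg Z_1).$$

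Here $r$ has one parent and $g$ has seven. We show that the net is inconsistent if and only if $\Phi$ is true. This suffices because PSPACE is closed under complement.

If $\Phi$ is true, the sequence from $\alpha$ to $\beta$ built in the proof of Theorem 1 is still improving, since it raises $g$ under $\neg r \wedge T_1$ and then raises $r$. From $\beta$ we can lower $g$ and then $r$, returning to $\alpha$.

Conversely, take an improving cycle. Every variable other than $r$ comes after all its parents in (1). By Proposition 2, the first variable of (1) that the cycle flips must be $r$. Going around the cycle repeatedly, choose three consecutive flips of $r$ that raise it, lower it and raise it again. At these three moments $g$ is true, false and true, respectively. Consequently:

- between the first two, while $r$ is true, $g$ is lowered from some outcome $\gamma$, and so $\gamma \models Z_1$;
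- between the last two, while $r$ is false, $g$ is raised from some outcome $\delta$, and so $\delta \models T_1$.

In $\gamma$ the variable $x_1$ is false, and it stays false until $r$ is lowered. From then until $\delta$ its condition is true, so it is not lowered. The segment from $\gamma$ to $\delta$ is therefore a 1-run, and $\Phi$ is true by Lemma 2. □

The four main theorems of Goldsmith et al. (2008) follow.

**Corollary 1** *Dominance testing and consistency testing are* PSPACE-*complete for each of three classes of propositional nets: GCP-nets, GCP-nets in conjunctive form, and CP-nets. In each class, dominance testing remains* PSPACE-*complete when the net is promised to be consistent and the two outcomes are distinct.*

*Proof:* The upper bounds follow from Proposition 1. CP-nets with explicit tables belong to all three classes, so Theorems 1 and 2 give hardness. In the proof of Theorem 1 we have $\alpha \ne \beta$, and the net is consistent by Proposition 2. □

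## 6. Concluding Remarks

One construction gives the hardness of both problems. It never has to force a variable to wait, which is the difficult thing to arrange with complete tables. Instead, two flags observe the same value of a pair that cannot return to an earlier value, and this certifies that the pair did not move in between.

Boutilier et al. (2004) showed that dominance is in NP for acyclic binary CP-nets with polynomially many directed paths between any two variables. Our nets lie outside that class, as they have $2^{n-1}$ paths from $x_1$ to $x_n$. By Theorem 1, the bound on paths cannot be replaced by a bound of eight on the number of parents unless NP = PSPACE.

We have not tried to minimize the number of parents. Three parents suffice for NP-hardness of dominance in acyclic binary CP-nets (Lukasiewicz & Malizia, 2019). We leave open the smallest bound for which dominance, or consistency, is PSPACE-complete.
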